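\documentclass[a4paper,12pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}

\title{On the Best Periodic Vertex Placement for the Weighted Region Problem in Cubical Tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A shortest path through weighted unit cubes in $\R^d$ can be approximated by placing vertices in the cubes and searching a graph on them.
Suppose that the same pattern of at most $M$ vertices is repeated in every cube, that edges are straight segments, and that the start and the goal are corners.
We show that the best worst-case approximation ratio over all such graphs is
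\[
\frac{1}{\sqrt8\,\ln 2}\sqrt{\ln\Bigl(1+\frac{d}{1+\ln M}\Bigr)}
\]
up to an additive absolute constant.
For the graph on the corners alone, we determine the ratio to within $2.02\%$ in every dimension.
We also construct a pattern of $(1/\varepsilon)^{O(d)}$ vertices that has ratio at most $1+\varepsilon$ for all weights.
It yields an approximation scheme whose running time is singly exponential in the dimension.
\end{abstract}

\section{Introduction}

The \textit{weighted region problem}, due to Mitchell--Papadimitriou~\cite{MP}, asks for a cheapest path through a subdivision in which every region charges its own price per unit of length.
Approximation schemes were given by Aleksandrov et al.\ in the plane~\cite{AMS} and in three dimensions~\cite{ADMS}.
When the regions are squares or cubes, a simpler method is common: put the same few vertices in every cell, join nearby vertices, and run Dijkstra's algorithm.
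This paper asks how good this method can be, and where the vertices should go.

Earlier analyses treat one placement at a time.
For the $8$-neighbor graph on the centers of weighted squares, Jaklin et al.~\cite{JTG} proved a ratio of about $5.08$.
Jaklin~\cite{Jaklin} lowered it to $2\sqrt2$, and Kakimura--Katsu~\cite{KK} lowered it to $\sqrt2+1$, noting a lower bound of $\sqrt2$.
For the $8$-neighbor graph on the corners, Bose et al.~\cite{BoseSq} proved the tight ratio $\sqrt{4-2\sqrt2}\approx1.08$.
This is also the ratio when all weights are equal, so weights do no harm to that graph.
Bailey et al.~\cite{Bailey15,Bailey21} treated weights in $\{1,+\infty\}$, where corners again do better than centers, and Nash et al.~\cite{NKT} studied such grids in three dimensions.

The placement matters more as the dimension $d$ grows.
Give weight $1$ to the cubes $[k,k+1]\times[0,1]^{d-1}$ for even $k$ and $[k,k+1]\times[-1,0]^{d-1}$ for odd $k$, and block all other cubes.
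A path along the first axis pays $1$ per cube, while a path through the centers pays $\sqrt d$.

Our main result determines, up to an additive constant, the best ratio that any periodic placement can achieve between two corners (Theorem~\ref{thm:main}).
With $M$ vertices per cube, it is
\[
\kappa\sqrt{\ln\Bigl(1+\frac{d}{1+\ln M}\Bigr)}\pm O(1),
\qquad\text{where}\quad \kappa=\frac1{\sqrt8\,\ln2}\approx0.510 .
\]
The upper bound uses only edges that stay in one cube.
The lower bound allows a straight edge between any two vertices, and it uses only the weights $1$ and $+\infty$.
Hence a bounded ratio is possible if and only if $M=2^{\Omega(d)}$.
Moreover, as $d\to\infty$, the corners alone are optimal up to a factor $1+o(1)$ among all periodic placements with $\exp(d^{o(1)})$ vertices per cube.

Because of the additive constant, this theorem is informative only for large $d$.
Its proof also gives two results that are meaningful in every dimension.
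\begin{itemize}
\item For the corner graph with $3^d-1$ neighbors, the ratio for arbitrary weights is at most $1/(\sqrt2\ln2)<1.0202$ times the ratio for equal weights (Theorem~\ref{thm:corner}).
In particular, it is below $1.5$ for all $d\le100$.
The factor $1/(\sqrt2\ln 2)$ is attained in the limit $d\to\infty$, so the equality of the two ratios found in the plane~\cite{BoseSq} fails in high dimension.
\item A pattern of $(1/\varepsilon)^{O(d)}$ vertices, independent of the weights, has ratio at most $1+\varepsilon$ (Theorem~\ref{thm:eps}).
For boxes with at least two cubes along each axis, this gives a polynomial-time approximation scheme even when $d$ is part of the input.
In contrast, a uniform subdivision of the cube, with edges inside cubes, needs $d^{\Omega(d)}$ vertices to reach any constant ratio.
\end{itemize}
We make no claim about placements that vary from cube to cube.

Our analysis turns a path into a scheduling problem with time windows.
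For the corner graph, this problem is a variant, with time-dependent prices, of the covering problem that arises in joint replenishment; see Nagarajan--Shi~\cite{NS} and Bosman--Olver~\cite{BO}.
The latter also align windows with dyadic intervals.
The randomly scaled powers of two in Lemma~\ref{lem:corner} are borrowed from lot sizing, where the same constant $1/(\sqrt2\ln2)$ appears in the work of Roundy~\cite{Roundy} and Teo--Bertsimas~\cite{TB}.

\section{Problem Setting}

We write $[n]=\{1,\dots,n\}$.
The Euclidean norm of a vector is $\|\cdot\|$, the $L^2$ norm of a function on $\R$ is $\|\cdot\|_2$, and the length of an interval is $|\cdot|$.
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, unless they refer to a prescribed bound on the ratio.

An instance consists of a box in $\R^d$ divided into $N$ closed \textit{cells} $z+[0,1]^d$ with $z\in\Z^d$, a weight $\alpha_Q\in[0,+\infty]$ for each cell $Q$, and two points $s,g\in\Z^d$ of the box.
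A point of the box has the smallest weight of a cell containing it.
The \textit{length} $C(\pi)$ of a polygonal path $\pi$ is the integral of this weight along $\pi$.
We denote by $C^\ast$ the infimum of $C(\pi)$ over all paths from $s$ to $g$.

A \textit{pattern} is a finite set $S\subseteq[0,1)^d$ with $0\in S$.
Its \textit{vertices} are the points of $S+\Z^d$ in the box.
Thus $|S|$ is the number of vertices per cell, and $s$ and $g$ are vertices.
We consider two graphs on these vertices.
\begin{itemize}
\item The \textit{grid graph} $G_S$ joins two vertices if some cell contains both.
\item The \textit{any-angle graph} $\overline G_S$ joins every two vertices.
\end{itemize}
In both graphs, the weight of an edge is the length $C$ of the straight segment between its ends.
Let $\rho(S)$ be the smallest number such that, in every instance, the distance from $s$ to $g$ in $G_S$ is at most $\rho(S)C^\ast$.
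Define $\overline\rho(S)$ in the same way for $\overline G_S$.
Then $1\le\overline\rho(S)\le\rho(S)$.
The \textit{corner graph} is $G_{\{0\}}$.

Finally, let
\[
c_k=\sqrt k-\sqrt{k-1}\qquad\text{and}\qquad\gamma_d=\Bigl(\sum_{k=1}^dc_k^2\Bigr)^{1/2}.
\]
Since $c_k=\int_{k-1}^k\frac{dx}{2\sqrt x}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ck}
\frac1{4k}\le c_k^2\le\frac14\ln\frac k{k-1}\qquad(k\ge2).
\end{equation}
In particular, $\frac14\ln d\le\gamma_d^2\le1+\frac14\ln d$.

\section{Main Analysis}

This section proves the following three theorems.
Recall that $\kappa=1/(\sqrt8\ln2)$.

\begin{thm}\label{thm:main}
Let $d$ and $M$ be positive integers, and let $\xi=d/(1+\ln M)$.
There is a pattern $S$ with $|S|\le M$ such that
\[
\rho(S)\le\kappa\sqrt{\ln(1+\xi)}+O(1).
\]
Conversely, every pattern $S$ with $|S|\le M$ satisfies
\[
\overline\rho(S)\ge\kappa\sqrt{\ln(1+\xi)}-O(1),
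\]
even on instances with $3\times\dots\times3$ cells and weights in $\{1,+\infty\}$.
\end{thm}

\begin{thm}\label{thm:corner}
The worst-case ratio of the corner graph on instances with equal weights is $\gamma_d$.
For arbitrary weights, we have
\[
\gamma_d\le\rho(\{0\})\le\frac{\gamma_d}{\sqrt2\ln2}\quad\text{for all $d$,}
\qquad\text{and}\qquad
\lim_{d\to\infty}\frac{\rho(\{0\})}{\gamma_d}=\frac1{\sqrt2\ln2}.
\]
\end{thm}

\begin{thm}\label{thm:eps}
Let $d\ge2$ and $0<\varepsilon\le1/2$.
There is a pattern $S$ with $\rho(S)\le1+\varepsilon$ and $|S|\le(1/\varepsilon)^{O(d)}$, and every pattern with $\rho(S)\le1+\varepsilon$ has $|S|\ge(162\varepsilon)^{-d/8}$.
A path of length at most $(1+\varepsilon)C^\ast$ can be found with $(1/\varepsilon)^{O(d)}N\log(2N)$ arithmetic operations, including square roots.
If the box has at least two cells along each axis, this is $N^{O(\log(1/\varepsilon))}$.
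\end{thm}

The proofs in \cite{Jaklin,KK} compare two paths cell by cell.
We instead follow each coordinate of the path separately, and record the time windows in which it passes from one integer to the next (Lemma~\ref{lem:schedule}).
We then give two ways of making these passages: in whole steps (Lemma~\ref{lem:corner}), and in small synchronized steps (Lemma~\ref{lem:block}).
For the lower bound, we build a corridor in which every possible window occurs (Lemma~\ref{lem:lower}).

\subsection{From Paths to Schedules}

A \textit{job} is a bounded open interval $I$ of time together with a coordinate $j(I)\in[d]$ and a sign.
We write $e_I$ for the unit vector with this coordinate and sign.
A \textit{job family} $\J$ is a finite set of jobs in which jobs with the same coordinate are disjoint.
Its \textit{energy} is
\[
E(\J)=\sum_{I\in\J}\frac1{|I|}.
\]
A \textit{move} at time $t$ advances each job $I\ni t$ by some amount $\theta_I\ge0$, and its vector is $\sum_I\theta_Ie_I$.
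A \textit{schedule} is a finite sequence of moves, in order of time, that advances every job by $1$ in total.
It is an \textit{$S$-schedule} if all partial sums of its vectors lie in $S+\Z^d$.
A random schedule with times $t_i$ and vectors $v_i$ has \textit{density} $\beta$ if
\[
\mathbb E\sum_if(t_i)\|v_i\|\le\int f(t)\beta(t)\,dt
\]
for every measurable function $f\ge0$.

\begin{lem}\label{lem:schedule}
Suppose that every job family $\J$ has a random $S$-schedule with a density $\beta$ such that $\|\beta\|_2\le R\sqrt{E(\J)}$.
Then $\rho(S)\le R$.
\end{lem}

\begin{proof}
Let $\pi$ be a path of finite length from $s$ to $g$.
We may assume that all weights are positive, by replacing zero weights with $\eta>0$ and letting $\eta\to0$ at the end.
Cut $\pi$ into segments, each of which lies in a cell whose weight it pays.
Traverse each segment at a speed \textit{equal to its weight}.
Let $Q(t)\ni\pi(t)$ be the cell in use at time $t$, and let $\alpha(t)$ be its weight.
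Then
\begin{equation}\label{eq:energy}
C(\pi)=\int\alpha(t)^2\,dt=\int\|\pi'(t)\|^2\,dt .
\end{equation}

For $j\in[d]$, the set $\{t\mid\pi_j(t)\notin\Z\}$ has finitely many components, which are open intervals.
If $\pi_j$ takes different values at the two ends of a component $I$, then the values differ by $\pm1$, and we make $I$ a job with coordinate $j$ and that sign.
Let $\J$ be the resulting family.
The Cauchy--Schwarz inequality gives $\int_I\pi_j'(t)^2\,dt\ge1/|I|$.
Hence $E(\J)\le C(\pi)$ by~\eqref{eq:energy}.

Start at $s$ and add the vectors of an $S$-schedule for $\J$ one at a time.
This walk ends at $g$.
We check that both ends of a move at time $t$ lie in $Q(t)$.
Fix a coordinate $j$.
\begin{itemize}
\item Suppose that $t$ lies in a job of $j$, during which $a<\pi_j<a+1$ for an integer $a$.
Then $Q(t)$ has range $[a,a+1]$ in coordinate $j$.
The earlier jobs of $j$ are finished and the later ones have not begun, so the walk is also in this range.
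\item Otherwise, coordinate $j$ of the walk equals the integer $a$ reached by $\pi_j$ at the end of the last job of $j$ (or $a=s_j$ if there is none).
Since then, $\pi_j$ has reached no other integer, so $|\pi_j(t)-a|<1$.
Thus the range of $Q(t)$ contains $a$.
\end{itemize}
Therefore we obtain a walk in $G_S$.
Its expected length is at most
\[
\int\alpha(t)\beta(t)\,dt\le\|\alpha\|_2\|\beta\|_2\le R\,C(\pi).\qedhere
\]
\end{proof}

\subsection{Schedules through Corners}

For a job $I$ and $t\in I$, let $1/z_I(t)$ be the distance from $t$ to the farther end of $I$.
Let $z_1(t)\ge\dots\ge z_d(t)$ be the numbers $z_I(t)$ of the jobs $I\ni t$ in a family $\J$, padded with zeros.
Since $\int_Iz_I^2=2\int_{|I|/2}^{|I|}r^{-2}\,dr=2/|I|$, we have
\begin{equation}\label{eq:z}
\int\sum_{k=1}^dz_k(t)^2\,dt=2E(\J).
\end{equation}

\begin{lem}\label{lem:corner}
Every job family $\J$ has a random schedule that finishes each job in a single move and has density
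\[
\beta(t)=\frac1{2\ln2}\sum_{k=1}^dc_kz_k(t).
\]
It is a $\{0\}$-schedule, and $\|\beta\|_2\le\frac{\gamma_d}{\sqrt2\ln2}\sqrt{E(\J)}$.
\end{lem}

\begin{proof}
Choose $\log_2\lambda$ and $\theta$ independently and uniformly from $[0,1)$, and let $\Gamma_0=\lambda(\theta+\Z)$.
For $m\ge0$, let $\Gamma_{m+1}$ consist of every second point of $\Gamma_m$, where a fair coin selects one of the two options.
For $m\le0$, obtain $\Gamma_{m-1}$ from $\Gamma_m$ by adding the midpoints of consecutive points.
The points of $\Gamma_m\setminus\Gamma_{m+1}$ have \textit{level} $m$.
Given $\lambda$, they form a uniformly shifted progression with spacing $2r$, where $r=\lambda2^m$.

With probability one, no point lies in every $\Gamma_m$.
Two points of the same level have a point of higher level between them.
Hence each job contains a unique point of highest level, and we finish the job at that time.
All jobs with the same time share one move.

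Let $t$ have level $m$.
The points $t\pm r$ have higher levels, and no other point between them has level $m$ or more.
Thus $I$ is finished at $t$ if and only if $t\in I\subseteq(t-r,t+r)$, that is, if and only if $t\in I$ and $z_I(t)\ge1/r$.
The move at $t$ therefore has norm $\sqrt{n(t,1/r)}$, where $n(t,u)=|\{k\mid z_k(t)\ge u\}|$.
Summing over the levels and averaging over $\lambda$, we get the density
\[
\mathbb E_\lambda\sum_{m\in\Z}\frac{\sqrt{n(t,1/(\lambda2^m))}}{2\lambda2^m}
=\frac1{\ln2}\int_0^\infty\frac{\sqrt{n(t,1/r)}}{2r}\,\frac{dr}r
=\frac1{2\ln2}\int_0^\infty\sqrt{n(t,u)}\,du .
\]
Since $\sqrt{n(t,u)}=\sum_{k:z_k(t)\ge u}c_k$, the last integral equals $\sum_kc_kz_k(t)$.
The bound on $\|\beta\|_2$ follows from the Cauchy--Schwarz inequality and~\eqref{eq:z}.
\end{proof}

\subsection{Schedules through a Small Pattern}

To do better than Lemma~\ref{lem:corner}, we must advance short and long jobs simultaneously.
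We keep the number of positions small by letting a single counter determine the progress of all jobs that are under way.

Let $q$ be a positive integer and let $\Lambda\ge1$ be a power of two.
The pattern $S(q,\Lambda)$ consists of the points $x\in[0,1)^d$ obtained as follows.
\begin{itemize}
\item Choose an integer $p$ with $0\le p<\Lambda$.
\item Choose disjoint sets $A_i\subseteq[d]$ with $|A_i|\le\Lambda2^{-i}$ for $0\le i\le\log_2\Lambda$.
Let $\varphi_j$ be the fractional part of $2^ip/\Lambda$ if $j\in A_i$, and let $\varphi_j=0$ if $j$ is in no $A_i$.
\item For each $j$, choose a sign and integers $m_j$ and $a_j$ with $q\le m_j<2q$ and $0\le a_j<m_j$.
Set $x_j\equiv(a_j\pm\varphi_j)/m_j\pmod1$.
\end{itemize}

\begin{lem}\label{lem:count}
If $\Lambda\le d$, then $\ln|S(1,\Lambda)|=O(\Lambda\ln(2d/\Lambda))$.
If $\Lambda\ge d$, then $|S(q,\Lambda)|\le(2q\Lambda/d)^{O(d)}$.
\end{lem}

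\begin{proof}
There are $\Lambda$ choices of $p$, and $q(3q-1)/2\le q^3$ choices of each pair $(m_j,a_j)$.
The signs matter only on the sets $A_i$.
Put $k=\Lambda2^{-i}$.
The set $A_i$ and its signs can be chosen in at most $(2ed/k)^k$ ways if $k\le d$, and in at most $3^d$ ways otherwise.
For $k_0\le d$, we have
\[
\sum_{k=k_0,\,k_0/2,\,k_0/4,\dots}k\ln\frac{2ed}k\le2k_0\ln\frac{4ed}{k_0}.
\]
Taking $k_0=\Lambda$ proves the first bound.
For the second, take the largest power of two $k_0\le d$, and note that at most $1+\log_2(\Lambda/d)$ values of $k$ exceed $d$.
\end{proof}

A \textit{dyadic interval} is an interval $(h2^m,(h+1)2^m)$ with $h,m\in\Z$.
For a job $I$, let $b_I$ be the integer power of two with $q+1\le|I|/b_I<2q+2$, and put
\[
m_I=\min\bigl\{\lfloor|I|/b_I\rfloor-1,\ 2q-1\bigr\}.
\]
Then $q\le m_I<2q$ and $|I|/b_I<m_I+3$.
The job $I$ contains at least $m_I$ dyadic intervals of length $b_I$.
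We call the leftmost $m_I$ of them the \textit{blocks} of $I$.
Given a family $\J$, let $n_B$ be the number of its jobs that have $B$ as a block.
By a block of $\J$ we mean an interval $B$ with $n_B\ge1$.

\begin{lem}\label{lem:block}
Suppose that $n_B\le\nu$ for every block $B$ of $\J$.
Then $\J$ has a random $S(q,\Lambda)$-schedule with a density $\beta$ such that
\[
\|\beta\|_2\le\Bigl(1+\sqrt{24\nu/\Lambda}\Bigr)\sqrt{(1+3/q)E(\J)}.
\]
\end{lem}

\begin{proof}
We will advance each job $I$ by $1/m_I$ in each of its blocks.
So the vector to be executed in a block $B$ is $v_B=\sum_Ie_I/m_I$, summed over the jobs that have $B$ as a block.
Distinct blocks that intersect belong to distinct intersecting jobs, and hence their vectors have disjoint supports.
We have $n_B/(4q^2)\le\|v_B\|^2\le\nu/q^2$.
Define $\sigma(t)\ge0$ by $\sigma(t)^2=\sum_{B\ni t}\|v_B\|^2/|B|^2$.
Then
\begin{equation}\label{eq:sigma}
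\|\sigma\|_2^2=\sum_B\frac{\|v_B\|^2}{|B|}=\sum_{I\in\J}\frac1{m_Ib_I}\le\Bigl(1+\frac3q\Bigr)E(\J).
\end{equation}

Call a dyadic interval $J$ \textit{light} if $n_B/|B|\le\Lambda/|J|$ for every block $B\subseteq J$, and \textit{heavy} otherwise.
Dyadic subintervals of a light interval are light.
A block in a light interval $J$ has length at least $|J|/\Lambda$.
Hence each light block lies in a maximal light interval, and these maximal intervals are disjoint.
The schedule has two kinds of moves.
\begin{itemize}
\item[(a)] Cut each maximal light interval $J$ that contains a block into $\Lambda$ equal pieces.
For each piece $P$, make one move at a uniformly random time in $P$.
It executes the fraction $|P|/|B|$ of $v_B$ for every block $B$ with $P\subseteq B\subseteq J$.
\item[(b)] For each heavy block $B$, execute $v_B$ in one move at a uniformly random time in $B$.
\end{itemize}

We first verify that this is an $S(q,\Lambda)$-schedule.
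Consider the state after any move.
No heavy block is partly executed, and at most one maximal light interval $J$ is.
If there is no such $J$, take $p=0$ and let all $A_i$ be empty.
Otherwise, let $p$ be the number of executed pieces of $J$.
A partly executed block contains the pieces $p$ and $p+1$.
So for each $i$ there is at most one such block of length $2^{-i}|J|$.
Let $A_i$ be the support of its vector, or the empty set if there is no such block.
The sets $A_i$ are disjoint, and $|A_i|\le\Lambda2^{-i}$ because $J$ is light.
The executed fraction of this block is the fractional part of $2^ip/\Lambda$.
In each coordinate $j$, at most one job $I$ is partly executed, and it has advanced by $(a+\varphi_j)/m_I$, where $a$ is the number of its finished blocks.
The other jobs contribute integers.
Hence the partial sum lies in $S(q,\Lambda)+\Z^d$.

We next bound the density.
The move of type (a) in a piece $P$ has norm at most $|P|\sigma(t)$ for all $t\in P$, since the supports are disjoint.
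Thus these moves have density $\sigma$.
The moves of type (b) have density
\[
\tau(t)=\frac{\sqrt\nu}q\sum_{\text{heavy blocks }B\ni t}\frac1{|B|}.
\]
Distinct powers of two $x_i$ satisfy $(\sum x_i)^2\le3\sum x_i^2$, because each of them exceeds the sum of the smaller ones.
Therefore
\[
\|\tau\|_2^2\le\frac{3\nu}{q^2}\sum_{\text{heavy blocks }B}\frac1{|B|}.
\]
Each heavy block $B$ contains a block $B'$ with $1/|B|<n_{B'}/(\Lambda|B'|)$, and we charge $1/|B|$ to $B'$.
The amounts charged to a fixed $B'$ are distinct powers of two, so their sum is less than $2n_{B'}/(\Lambda|B'|)$.
It follows that
\[
\|\tau\|_2^2\le\frac{6\nu}{q^2\Lambda}\sum_{B'}\frac{n_{B'}}{|B'|}\le\frac{24\nu}\Lambda\|\sigma\|_2^2 .
\]
Together with~\eqref{eq:sigma}, this proves the lemma for $\beta=\sigma+\tau$.
\end{proof}

We now combine the two schedules.
The second one removes the first $\Lambda$ terms from the sum that defines $\gamma_d$.

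\begin{lem}\label{lem:combine}
For every power of two $\Lambda$ with $1\le\Lambda\le d$, we have
\[
\rho(S(1,\Lambda))\le\kappa\sqrt{\ln(d/\Lambda)}+16 .
\]
\end{lem}

\begin{proof}
Let $\J$ be a job family with energy $E$.
For $q=1$, each job $I$ has a single block $B$, and $2|B|\le|I|<4|B|$.
Call $B$ and its jobs \textit{crowded} if $n_B>\Lambda$.
Schedule the crowded jobs by Lemma~\ref{lem:corner}, and the other jobs by Lemma~\ref{lem:block} with $\nu=\Lambda$.
The moves of the first schedule have integer vectors, so merging the two in order of time gives an $S(1,\Lambda)$-schedule.
The density of the second schedule has norm at most $2(1+\sqrt{24})\sqrt E\le12\sqrt E$.

Define $z_1,\dots,z_d$ from the crowded jobs.
A job $I$ with block $B$ has $z_I\le2/|I|\le1/|B|$, and it lies in the interval of length $7|B|$ concentric with $B$.
Hence
\[
\Lambda\int z_1(t)^2\,dt\le\sum_{B\text{ crowded}}\frac{7\Lambda}{|B|}\le7\sum_B\frac{n_B}{|B|}\le28E .
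\]
By $\sum_{k\le\Lambda}c_k=\sqrt\Lambda$ and~\eqref{eq:ck},
\[
\sum_{k=1}^dc_kz_k\le\sqrt\Lambda\,z_1+\frac12\sqrt{\ln(d/\Lambda)}\Bigl(\sum_{k=1}^dz_k^2\Bigr)^{1/2}.
\]
By~\eqref{eq:z}, the density of the first schedule thus has norm at most
\[
\frac1{2\ln2}\Bigl(\sqrt{28}+\sqrt{\tfrac12\ln(d/\Lambda)}\Bigr)\sqrt E\le\Bigl(4+\kappa\sqrt{\ln(d/\Lambda)}\Bigr)\sqrt E .
\]
It remains to apply Lemma~\ref{lem:schedule}.
\end{proof}

\subsection{A Hard Instance for Every Pattern}

An \textit{interval of $[n]$} is a set $\{a,a+1,\dots,b\}$ with $1\le a\le b\le n$.
An \textit{assignment} of a collection of intervals sends each interval to one of its elements.
Its \textit{cost} is $\sum_i\sqrt{n_i}$, where $n_i$ is the number of intervals sent to $i$.

\begin{lem}\label{lem:assign}
Every assignment of all the intervals of $[n]$ has cost at least $\frac12(n+1)\log_2(n+1)$.
\end{lem}

\begin{proof}
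We use the known bound $h(p)\le2\sqrt{p(1-p)}$ for the binary entropy $h$~\cite{Lin}, and include a proof for completeness.
For $p=(1+u)/2$, we have $1-h(p)=\sum_{k\ge1}a_ku^{2k}$ and $1-2\sqrt{p(1-p)}=\sum_{k\ge1}b_ku^{2k}$, where
\[
a_k=\frac1{2k(2k-1)\ln2}\qquad\text{and}\qquad b_k=\frac1{4^k(2k-1)}\binom{2k}k .
\]
Both sequences sum to $1$.
The quotient $b_k/a_k$ increases with $k$, and $b_2/a_2=\frac32\ln2>1$.
Hence $\sum_k(a_k-b_k)u^{2k}\ge u^2\sum_k(a_k-b_k)=0$, which is the bound.

We now use induction on $n$, the case $n=0$ being trivial.
Take $i$ with the largest $n_i$.
By concavity, reassigning an interval that contains $i$ to $i$ does not increase the cost, and $n_i$ remains the largest.
So we may assume that $i$ receives all $ab$ intervals containing it, where $a=i$ and $b=n+1-i$.
The other intervals lie among the $a-1$ elements to the left of $i$ or among the $b-1$ elements to its right.
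By induction, the cost is at least
\[
\sqrt{ab}+\frac{a\log_2a+b\log_2b}2
=\sqrt{ab}-\frac{a+b}2\,h\Bigl(\frac a{a+b}\Bigr)+\frac{a+b}2\log_2(a+b).
\]
The first two terms on the right have a nonnegative sum, and $a+b=n+1$.
\end{proof}

Lemma~\ref{lem:assign} concerns whole steps, whereas a pattern may offer fractional ones.
To make these useless, we take many copies of each interval and hide them in randomly chosen coordinates.

\begin{lem}\label{lem:lower}
Let $n$ be larger than a suitable absolute constant, let $H=\sum_{\ell=1}^n1/\ell$, and suppose that $d\ge4n^2H^{10}(1+\ln M)$.
Then every pattern $S$ with $|S|\le M$ satisfies
\[
\overline\rho(S)\ge\frac{\sqrt H}{2\ln2}-O(1).
\]
This holds on an instance in $[-1,2]^d$ with weights in $\{1,+\infty\}$.
\end{lem}

\begin{proof}
Let $K=\lceil H^5(1+\ln M)\rceil$ and $L=\lceil H^5\rceil$.
Take $K$ copies of the collection of all intervals of $[n]$, and call their members \textit{tasks}.
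Let $\ell_I$ be the number of elements of a task $I$.
At most $\ell$ intervals with $\ell$ elements contain a given $i$, so
\begin{equation}\label{eq:KH}
\sum_{I\ni i}\ell_I^{-2}\le KH\qquad(i\in[n]).
\end{equation}
Reserve $5n$ \textit{guard} coordinates, and a private group of $L$ further coordinates for each task.
This is possible because $5n+KLn(n+1)/2\le KLn^2\le d$.
Let $U$ be the set of vectors in $(-\frac12,\frac12]^d$ that are congruent modulo $\Z^d$ to a difference of two points of $S$.
Then $|U|\le M^2$.

\begin{claim}\label{clm:hide}
We can choose a coordinate $j(I)$ in the group of each task $I$ so that, for all $u\in U$ and $i\in[n]$,
\[
\sum_{I\ni i}\frac{|u_{j(I)}|}{\ell_I}\le\frac{2\sqrt K}{H^2}\|u\|.
\]
\end{claim}

\begin{proof}
Choose the coordinates independently and uniformly.
Fix $i$ and $u\ne0$, and let $u^I$ be the restriction of $u$ to the group of $I$.
By the Cauchy--Schwarz inequality and~\eqref{eq:KH}, the expectation of the sum is at most
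\[
\sum_{I\ni i}\frac{\|u^I\|}{\ell_I\sqrt L}\le\sqrt{\frac{KH}L}\,\|u\|\le\frac{\sqrt K}{H^2}\|u\|.
\]
The term of $I$ lies in $[0,\|u^I\|]$, and $\sum_I\|u^I\|^2\le\|u\|^2$.
By Hoeffding's inequality~\cite{Hoeffding}, the sum exceeds its expectation by $\lambda\|u\|$ with probability at most $e^{-2\lambda^2}$.
For $\lambda=\sqrt K/H^2$, this is at most $e^{-2H(1+\ln M)}<1/(nM^2)$.
A union bound over $i$ and $u$ proves the claim.
\end{proof}

We now define the instance.
Give the $k$-th guard coordinate the \textit{window} $\{k\}$, for $k\in[5n]$.
For a task $I=\{a,\dots,b\}$, give the coordinate $j(I)$ the window $\{5a,5a+1,\dots,5b\}$.
For $k\in[5n]$, define a cell $Q_k$ as follows.
In a coordinate with a window, its range is $[-1,0]$, $[0,1]$, or $[1,2]$, according as $k$ is before, in, or after the window.
In all other coordinates, its range is $[0,1]$.
The cells $Q_k$ have weight $1$, and all other cells of $[-1,2]^d$ have weight $+\infty$.
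Let $s=0$, and let $g$ be $1$ in the coordinates with a window and $0$ in the others.

Consider the path that visits $Q_1,\dots,Q_{5n}$ in order and raises the $k$-th guard coordinate from $0$ to $1$ in $Q_k$.
In $Q_{5i}$, it also raises coordinate $j(I)$ by $1/\ell_I$ for all tasks $I\ni i$ simultaneously.
This path ends at $g$, and so~\eqref{eq:KH} gives
\begin{equation}\label{eq:opt}
C^\ast\le5n+n\sqrt{KH}.
\end{equation}

\begin{claim}\label{clm:guard}
If a segment of finite length $C$ meets $Q_k$ and $Q_{k'}$, then $|k-k'|\le4$.
\end{claim}

\begin{proof}
The segment lies in the union of the cells of weight $1$.
Let $k<k'$, and consider a subsegment from a point of $Q_k$ to a point of $Q_{k'}$.
For $k<h<k'$, the $h$-th guard coordinate changes linearly from a value in $[-1,0]$ to a value in $[1,2]$.
It is therefore in $(0,1)$ on at least a third of the subsegment.
On that part, $Q_h$ is the only cell of weight $1$ containing the current point.
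So these parts are disjoint, and there are at most three values of $h$.
\end{proof}

Let $P$ be a path of finite length from $s$ to $g$ in $\overline G_S$.
Write the vector of an edge $e$ of $P$ as $v^e=u^e+w^e$ with $u^e\in U$ and $w^e\in\Z^d$.
Then $\|u^e\|\le\|v^e\|$ and $C(P)=\sum_e\|v^e\|$.
By Claim~\ref{clm:guard}, the indices of the cells $Q_k$ met by $e$ lie among five consecutive integers.
Let $5i(e)$ be the multiple of $5$ among these five.
If $e$ meets a cell whose index is in the window of $j(I)$, then $i(e)\in I$.

Coordinate $j(I)$ must cross $(0,1)$ along $P$, and it can lie in $(0,1)$ only in such cells.
Hence
\begin{equation}\label{eq:cross}
\sum_{e:\,i(e)\in I}|v^e_{j(I)}|\ge1 .
\end{equation}
Put $\mu_I=\sum_{e:\,i(e)\in I}|u^e_{j(I)}|$.
Call $I$ \textit{whole} if $\mu_I<1/H$, and \textit{split} otherwise.

If $I$ is whole, then by~\eqref{eq:cross} some edge $e$ has $i(e)\in I$ and $w^e_{j(I)}\ne0$.
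For this edge, $|v^e_{j(I)}|\ge1-1/H$.
We attach $I$ to $e$ and assign it to $i(e)$.
An edge with $k$ attached tasks has norm at least $(1-1/H)\sqrt k$.
Let $n_{ir}$ be the number of whole tasks of copy $r\in[K]$ assigned to $i$, and put $X=C(P)/\sqrt K$.
By the Cauchy--Schwarz inequality and the subadditivity of the square root,
\begin{equation}\label{eq:whole}
\frac1K\sum_r\sum_i\sqrt{n_{ir}}\le\frac1{\sqrt K}\sum_i\Bigl(\sum_rn_{ir}\Bigr)^{1/2}\le\frac X{1-1/H}.
\end{equation}

Let $E_r$ be the sum of $1/\ell_I$ over the split tasks of copy $r$.
Claim~\ref{clm:hide} gives
\begin{equation}\label{eq:split}
\frac1K\sum_rE_r\le\frac HK\sum_I\frac{\mu_I}{\ell_I}\le\frac HK\cdot\frac{2\sqrt K}{H^2}\sum_e\|u^e\|\le\frac{2X}H .
\end{equation}
Regard each split task $\{a,\dots,b\}$ of copy $r$ as a job $(a-1,b)$ with its own coordinate, in dimension $n^2$.
This family has energy $E_r$.
Apply Lemma~\ref{lem:corner} to it, and send a job finished at time $t$ to $\lceil t\rceil$.
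The resulting assignment has expected cost at most
\[
\int_0^n\beta(t)\,dt\le\sqrt n\,\frac{\gamma_{n^2}}{\sqrt2\ln2}\sqrt{E_r}\le2\sqrt{nHE_r}.
\]

All tasks of copy $r$ are now assigned, so Lemma~\ref{lem:assign} yields
\[
F:=\tfrac12n\log_2n\le\sum_i\sqrt{n_{ir}}+2\sqrt{nHE_r}.
\]
Averaging over $r$, and using \eqref{eq:whole}, \eqref{eq:split} and concavity, we obtain
\[
F\le\frac X{1-1/H}+2\sqrt{2nX}.
\]
If $X\le F$, then $X\le nH$, and this inequality gives $X\ge F-O(n\sqrt H)$.
Hence $X\ge nH/(2\ln2)-O(n\sqrt H)$ in either case.
By~\eqref{eq:opt} and $K\ge1$,
\[
\frac{C(P)}{C^\ast}\ge\frac X{n(\sqrt H+5)}\ge\frac{\sqrt H}{2\ln2}-O(1).\qedhere
\]
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:count}, there is a constant $A$ with $\ln|S(1,\Lambda)|\le A\Lambda\ln(2d/\Lambda)$ for $\Lambda\le d$.
Let $y=A'(1+\xi)\ln(2+\xi)$, where the absolute constant $A'$ is so large that
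\[
y\ge2(1+\xi)\qquad\text{and}\qquad\frac{A\ln(2y)}y\le\frac1{2\xi}.
\]
If $d<y$, take $S=\{0\}$.
Lemmas~\ref{lem:schedule} and~\ref{lem:corner} give $\rho(S)\le2\kappa\gamma_d\le\kappa\sqrt{\ln y}+O(1)$.

If $d\ge y$, then $1+\ln M=d/\xi\ge2$.
Take $S=S(1,\Lambda)$ for the power of two $\Lambda$ with $y\le d/\Lambda<2y$.
Since $\ln(2y)/y$ decreases for $y\ge2$, we have
\[
\ln|S|\le\frac d{2\xi}=\frac{1+\ln M}2\le\ln M .
\]
Lemma~\ref{lem:combine} gives $\rho(S)\le\kappa\sqrt{\ln(2y)}+16$.
The upper bound follows in both cases, because $\sqrt{\ln(2y)}=\sqrt{\ln(1+\xi)}+O(1)$.

For the lower bound, we may assume that $\xi$ exceeds any given absolute constant, as the statement is trivial otherwise.
Apply Lemma~\ref{lem:lower} with the largest $n$ such that $4n^2H^{10}\le\xi$.
Then $H=\frac12\ln\xi-O(\ln\ln\xi)$, and so $\sqrt H/(2\ln2)\ge\kappa\sqrt{\ln(1+\xi)}-O(1)$.
\end{proof}

The remaining lower bounds use unit weights and the following observation, valid for any $z\in\R^d$:
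\begin{equation}\label{eq:dual}
\text{if $\langle z,v\rangle\le\|v\|$ for all edge vectors $v$ of $G_S$, then $\rho(S)\ge\|z\|$.}
\end{equation}
Indeed, every path in $G_S$ then has length at least $\langle z,g-s\rangle$, and we can choose the direction of $g-s$ arbitrarily close to that of $z$.

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
An edge vector of the corner graph with $k$ nonzero entries has norm $\sqrt k=c_1+\dots+c_k$.
As the $c_k$ decrease, \eqref{eq:dual} applies to $z=(c_1,\dots,c_d)$.
So the ratio for unit weights is at least $\gamma_d$.
Conversely, let $x_1\ge\dots\ge x_d$ be the absolute values of the entries of $g-s$.
Moving all unfinished coordinates in every step gives a path of length $\sum_kc_kx_k\le\gamma_d\|g-s\|$.

The upper bound for arbitrary weights follows from Lemmas~\ref{lem:schedule} and~\ref{lem:corner}.
The limit follows from Theorem~\ref{thm:main} with $M=1$, since $\gamma_d=\frac12\sqrt{\ln d}+O(1)$.
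\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Let $q=\lceil6/\varepsilon\rceil$, let $\Lambda$ be the smallest power of two with $\Lambda\ge96d/\varepsilon^2$, and let $S=S(q,\Lambda)$.
Every block has $n_B\le d$.
Hence Lemmas~\ref{lem:schedule} and~\ref{lem:block} give $\rho(S)\le(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$, and Lemma~\ref{lem:count} gives $|S|\le(1/\varepsilon)^{O(d)}$.

We can list $S$ with $(1/\varepsilon)^{O(d)}$ operations by going through the choices counted in Lemma~\ref{lem:count}.
A closed cell contains at most $2^d|S|$ vertices, so $G_S$ has at most $4^d|S|^2N$ edges.
Dijkstra's algorithm then runs within the stated bound.
If there are at least two cells along each axis, then $2^d\le N$, which gives the last assertion.

Finally, let $S$ be any pattern with $\rho(S)\le1+\varepsilon$.
Its edges have at most $3^d|S|^2$ distinct vectors.
By~\eqref{eq:dual}, every unit vector makes an angle of at most $\theta=\arccos\frac1{1+\varepsilon}$ with one of them.
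A cap of angular radius $\theta$ covers at most a fraction $\sin^{d-1}\theta\le(2\varepsilon)^{(d-1)/2}\le(2\varepsilon)^{d/4}$ of the unit sphere.
Thus $3^d|S|^2(2\varepsilon)^{d/4}\ge1$, that is, $|S|\ge(162\varepsilon)^{-d/8}$.
\end{proof}

We close by justifying the statement on uniform subdivisions made in the introduction.
Let $S=\{0,\frac1k,\dots,\frac{k-1}k\}^d$ and $z_j=1/\sqrt j$.
The nonzero entries of an edge vector $v$ of $G_S$ have absolute values in $[1/k,1]$.
Split them into at most $1+\log_2k$ classes, each with absolute values in a range $[a,2a)$.
A class with $m$ entries contributes at most $2a\cdot2\sqrt m$ to $\langle z,v\rangle$, which is at most four times its norm.
Hence $\langle z,v\rangle\le4\sqrt{1+\log_2k}\,\|v\|$, and~\eqref{eq:dual} gives
\[
\rho(S)\ge\frac14\sqrt{\frac{\ln d}{1+\log_2k}} .
\]
A bounded ratio therefore requires $k=d^{\Omega(1)}$, that is, $d^{\Omega(d)}$ vertices per cell.

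\end{document}
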